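\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assume}[thm]{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\title{Time-Varying Multi-Objective Optimization:\\ The Optimal Regret Tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One decision has to track $m$ drifting convex objectives, each smooth in its own norm, with $K$ gradient iterations between updates. We determine, up to an absolute constant, all vectors of per-objective regrets that an algorithm can guarantee independently of the dimension. An objective of priority $\alpha_i$ pays a factor of order $\log(1/\alpha_i)$ in its worst round, where a fixed weighting pays $1/\alpha_i$. In the cumulative regret, the logarithm is only an additive term. The matching lower bounds hold for randomized algorithms, even when the objectives share a minimizer. The result is new even without drift: the achievable errors are then described by a Kraft inequality, and the optimal rate for $m$ objectives after $N$ iterations is $\min\{N,\log 2m\}/N^2$.
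\end{abstract}

\noindent\textbf{Keywords:} Time-varying $\cdot$ Multi-objective $\cdot$ Regret tradeoff $\cdot$ Level method $\cdot$ Oracle complexity

\section{Introduction and Preliminaries}

Controllers and learning systems often serve several criteria with one decision. The data behind the criteria keep changing, and only a few iterations fit between two updates. Shafiei and Mare\v{c}ek \cite{SM} proposed to judge a solver for such problems by the whole vector of its regrets, one for each objective. They give objective $i$ a priority $\alpha_i$, with $\sum_i\alpha_i=1$, and state a regret bound proportional to $1/\alpha_i$. They close by asking how much computation per update a prescribed regret requires. Behind their proposal lies a basic question: which regret vectors can be guaranteed at all?

Their reason for treating the objectives separately is that these may be badly scaled relative to each other. In more than one dimension, scale is a matter of geometry. One criterion may depend on a few variables only, another may need a preconditioner, and a third may call for an entropic prox-function. Taken alone, objective $i$ is solved to accuracy $O(L_i/N^2)$ in $N$ iterations, where $L_i$ is its curvature in its own geometry. Mixing the geometries with weights $\alpha_i$ serves all objectives at once, at the rate $O(L_i/(\alpha_iN^2))$. We show that the true price of sharing the decision is logarithmic in $1/\alpha_i$, and that no algorithm avoids it.

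The paper contributes:
\begin{itemize}
\item an accelerated level method that reweights the geometries as it runs. Restarted every $n$ rounds, it keeps the regret of every objective $i$, in every round after the first $n$, at
\[
O\Big(ne_i+L_i\,\frac{\min\{Kn,\ln(4/\alpha_i)\}}{(Kn)^2}\Big),
\]
where $e_i$ is the drift of objective $i$. Its long-run average regret is $O(ne_i+L_i/(Kn)^2)$;
\item a converse: up to an absolute constant, every guarantee of either kind, by any algorithm, is matched by some choice of $\alpha$ and $n$;
\item the optimal number of iterations per update for a prescribed regret vector, and a Kraft inequality for the static problem.
\end{itemize}

\section{Related work}

Proximal gradient methods for composite multi-objective problems, and their acceleration, are due to Tanabe, Fukuda and Yamashita \cite{TFY19,TFY23}. Sampaio \cite{Sampaio} transfers single-objective lower bounds to Pareto stationarity. These works use one norm and one scalar measure of progress. The bounds of \cite{SM} also use one norm, and compare with minimizers of a weighted sum. We do not rely on them; their derivation uses $\|a\|^2\ge\|a+b\|^2-\|b\|^2$, which fails for $a=b\ne0$.

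The closest algorithms are the level methods of Lemar\'echal, Nemirovskii and Nesterov \cite{LNN}, as accelerated by Lan \cite{Lan} and by Deng, Lan and Lin \cite{DLL}. They achieve $O(1/N^2)$ for several functions that are smooth in one norm. Our cuts and averaging steps are theirs. Loginov et al.\ \cite{Loginov} combine such a method with Steiner points, for a single objective whose norm does not match the domain. Conditional gradient methods for fully composite problems \cite{DN,VDJF} need no common geometry, but converge at the rate $O(1/N)$. For $m$ equally important objectives in different geometries, these two approaches give $O(\min\{N,m\}/N^2)$, the best earlier bound that we know of. Passing to the maximum of the norms does not help, since smooth optimization in $\ell_\infty$ essentially cannot be accelerated \cite{GN}.

For one time-varying objective, dynamic regret goes back to Zinkevich \cite{Zinkevich}. Besbes, Gur and Zeevi \cite{BGZ} measure drift by function values and restart a static method, as we do. Tracking errors are studied in \cite{MBD,Simonetto}.

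Several ideas in the proofs come from elsewhere. Raising the weight of an overloaded resource multiplicatively, and forcing a logarithmic load by repeated halving, are classical in online load balancing \cite{AAFPW,ANR}. Adaptively weighted quadratic forms drive the flow algorithms of \cite{CKMST,Sherman}. Our reset of the weights is the fixed-share rule \cite{HW}. The basic gadget in the lower bound is the maximum of shifted hidden coordinates \cite{NY}, smoothed locally in the spirit of \cite{GN}.

\section{Problem Formulation}

Let $X\subset\R^d$ be compact and convex. In round $t=1,2,\dots$ the objectives are
\[
F_t(x)=(\phi_{1,t}(x),\dots,\phi_{m,t}(x)),\qquad \phi_{i,t}=f_{i,t}+g_{i,t}.
\]
We write $[m]=\{1,\dots,m\}$. Inequalities between vectors hold coordinatewise.

\begin{assume}[Problem Structure]\label{as:structure}
Each objective $i$ comes with a seminorm $\|\cdot\|_i$, a continuous prox-function $\omega_i:X\to[0,1]$ and a constant $L_i>0$, such that for all $x,y\in X$ and all $t$:
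\begin{itemize}
\item[(i)] $\omega_i(\eta x+(1-\eta)y)\le\eta\omega_i(x)+(1-\eta)\omega_i(y)-\frac{\eta(1-\eta)}2\|x-y\|_i^2$ for $\eta\in[0,1]$;
\item[(ii)] $f_{i,t}$ is convex and differentiable on a neighbourhood of $X$, and
\[
f_{i,t}(x)\le f_{i,t}(y)+\langle\nabla f_{i,t}(y),x-y\rangle+\tfrac{L_i}2\|x-y\|_i^2;
\]
\item[(iii)] $g_{i,t}$ is convex and continuous on $X$.
\end{itemize}
\end{assume}

The range $[0,1]$ is a normalization, so $L_i$ is the usual smoothness constant times the range of the prox-function. In the Euclidean geometry on a ball of radius $D$, it is $D^2/2$ times the Lipschitz constant of the gradient. Taking $\eta=1/2$ in (i) gives
\begin{equation}\label{eq:diam}
\|x-y\|_i^2\le8\qquad(x,y\in X).
\end{equation}

No single prox-function can represent all these geometries well. Indeed, if $\omega:[-1,1]^m\to[0,1]$ is $\sigma_i$-strongly convex in the $i$-th coordinate for each $i$, then averaging over the vertices of the cube shows that $\sum_i\sigma_i\le2$. This is where the factor $1/\alpha_i$ of a fixed weighting comes from.

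Conflicting objectives cannot all be minimized, so regret is measured against aspiration levels. We subtract the levels from the objectives, so that $\phi_{i,t}(x)$ is itself the regret of objective $i$ in round $t$.

\begin{assume}[Attainable Levels]\label{as:levels}
For every $t$ there is $x\in X$ with $F_t(x)\le0$.
\end{assume}

The levels may lie anywhere on or above the Pareto front. Corollary~\ref{cor:front} removes the need to know such levels. In our lower bounds, the objectives are nonnegative and have a common zero in every round, so their regrets are ordinary dynamic regrets.

\begin{assume}[Slow Changes]\label{as:drift}
There is $e\in[0,\infty)^m$ with $|\phi_{i,t+1}(x)-\phi_{i,t}(x)|\le e_i$ for all $i$, $t$ and $x\in X$.
\end{assume}

An \emph{instance} consists of a dimension, a set $X$, geometries and objectives that satisfy these assumptions. The parameters $m$, $L=(L_i)$ and $e$ are fixed.

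\section{The Algorithm and Preliminaries}

An algorithm knows $X$, the geometries and the parameters. It may be randomized.

\begin{assume}[Processing Power]\label{as:power}
In round $t$ the algorithm first commits to $x^t\in X$. It then receives the functions $g_{i,t}$ and performs $K$ iterations. In one iteration it chooses a point of $X$ for each $i$, and then obtains the value and gradient of each $f_{i,t}$ at its point.
\end{assume}

As usual in oracle complexity, other computation is not charged. We use two notions of performance for a vector $r\in(0,\infty)^m$.
\begin{itemize}
\item[(A)] $r$ is a \emph{tracking guarantee} if there are an algorithm and a time $t_0$ such that, on every instance,
\[
\E\,\phi_{i,t}(x^t)\le r_i\qquad\text{for all $i$ and all $t>t_0$.}
\]
\item[(B)] $r$ is an \emph{average guarantee} if there are an algorithm and a time $t_0$ such that, on every instance,
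\[
\E\sum_{t=t_0+1}^{t_0+T}\phi_{i,t}(x^t)\le Tr_i\qquad\text{for all $i$ and all $T\ge t_0$.}
\]
\end{itemize}
The time $t_0$ may depend on $m,L,e,K$ and $r$, but not on the instance or its dimension.

Algorithm~\ref{alg} works in epochs of $n$ rounds, that is, of $N=Kn$ iterations. Its input includes priorities $\alpha$ in the unit simplex and a closed convex set $\cA\subset\R^m$ of acceptable objective vectors. This set is downward closed: $v'\le v\in\cA$ implies $v'\in\cA$. Except in Corollary~\ref{cor:front}, we take $\cA=\{v:v\le0\}$. The method then does not use $L$, and its iterates do not change if $\phi_{i,t}$ and $e_i$ are multiplied by a positive constant depending on $i$.

\begin{algorithm}[ht]
\caption{Reweighted Accelerated Level Method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha$, $n$, $\cA$ and any $\bar x\in X$. Set $N=Kn$ and $w=\alpha$.
\FOR{each epoch of $n$ rounds}
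\STATE Play $\bar x$ throughout the epoch. Set $Z_0=X$, $x_0=\bar x$ and $w_{i,1}=w_i$ for all $i$.
\FOR{$k=1,\dots,N$, with $t_k$ the current round}
\STATE $\eta_k=2/(k+1)$ and $\Psi_k=\sum_iw_{i,k}\,\omega_i$.
\STATE $u_k\in\argmin_{Z_{k-1}}\Psi_k$ and $y_k=(1-\eta_k)x_{k-1}+\eta_ku_k$.
\STATE $\hat\phi_{i,k}(z)=f_{i,t_k}(y_k)+\langle\nabla f_{i,t_k}(y_k),z-y_k\rangle+g_{i,t_k}(z)$ for all $i$.
\STATE $Z_k=\{z\in Z_{k-1}:(\hat\phi_{i,k}(z)-ne_i)_{i\in[m]}\in\cA\}$.
\STATE If $Z_k=\emptyset$, the epoch \emph{fails}: wait for the next one, with $\bar x$ and $w$ unchanged.
\STATE $z_k\in\argmin_{Z_k}\Psi_k$ and $x_k=(1-\eta_k)x_{k-1}+\eta_kz_k$.
\STATE $w_{i,k+1}=w_{i,k}\big(1+\tfrac14\|z_k-u_k\|_i^2\big)$ for all $i$.
\ENDFOR
\STATE $\bar x=x_N$ and $w_i=\frac14w_{i,N+1}+\frac12\alpha_i$ for all $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The sets $Z_k$ are compact and convex. The error of objective $i$ is governed by how far the cuts push the point $u_k$ in the seminorm $\|\cdot\|_i$. Each push raises the weight of that geometry, which makes further pushes in it more expensive. The key point of the next lemma is that the total weight can nevertheless only double.

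\begin{lem}\label{lem:epoch}
Let Assumptions \ref{as:structure} and \ref{as:drift} hold. An epoch does not fail if $F_{t_1}(x)\in\cA$ for some $x\in X$. For any epoch that does not fail, put $V_i=\frac18\sum_{k=1}^N\|z_k-u_k\|_i^2$. Then:
\begin{itemize}
\item[a)] $\sum_iw_{i,N+1}\le2\sum_iw_{i,1}$;
\item[b)] $V_i\le N$ and $w_{i,N+1}\ge w_{i,1}\exp(V_i)$ for all $i$;
\item[c)] there is $v\in\cA$ such that, for all $i$ and all rounds $t$ of the next epoch,
\[
\phi_{i,t}(x_N)\le v_i+3ne_i+16L_iV_i/N^2.
\]
\end{itemize}
\end{lem}

\begin{proof}
We have $\hat\phi_{i,k}(x)\le\phi_{i,t_k}(x)\le\phi_{i,t_1}(x)+ne_i$. So a point with $F_{t_1}(x)\in\cA$ lies in every $Z_k$.

a) Let $W_k=\sum_iw_{i,k}$. The point $u_k$ minimizes $\Psi_k$ on the convex set $Z_{k-1}$, which contains $z_k$. Applying Assumption~\ref{as:structure}(i) on the segment between them, and letting the point on the segment tend to $u_k$, we obtain
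\[
\Psi_k(z_k)-\Psi_k(u_k)\ge\frac12\sum_iw_{i,k}\|z_k-u_k\|_i^2=2(W_{k+1}-W_k).
\]
The weights do not decrease, $\omega_i\ge0$ and $u_{k+1}\in Z_k$. Hence, for $k<N$,
\[
\Psi_{k+1}(u_{k+1})\ge\Psi_k(u_{k+1})\ge\Psi_k(z_k).
\]
Summing over $k$ gives $2(W_{N+1}-W_1)\le\Psi_N(z_N)-\Psi_1(u_1)\le W_{N+1}$, which is a).

b) By \eqref{eq:diam}, $\delta_{i,k}:=\frac18\|z_k-u_k\|_i^2$ lies in $[0,1]$. On this interval $1+2\delta\ge\exp(\delta)$.

c) Note that $x_k-y_k=\eta_k(z_k-u_k)$, and that $\hat\phi_{i,k}$ is a convex minorant of $\phi_{i,t_k}$. By smoothness,
\[
\phi_{i,t_k}(x_k)\le\hat\phi_{i,k}(x_k)+4L_i\eta_k^2\delta_{i,k}
\le(1-\eta_k)\phi_{i,t_k}(x_{k-1})+\eta_k\hat\phi_{i,k}(z_k)+4L_i\eta_k^2\delta_{i,k}.
\]
Multiply by $A_k=k(k+1)/2$, and use $A_k(1-\eta_k)=A_{k-1}$, $A_k\eta_k=k$ and $A_k\eta_k^2\le2$:
\[
A_k\phi_{i,t_k}(x_k)\le A_{k-1}\phi_{i,t_k}(x_{k-1})+k\,\hat\phi_{i,k}(z_k)+8L_i\delta_{i,k}.
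\]
For $k\ge2$, replacing $t_k$ by $t_{k-1}$ in the first term on the right costs at most $A_N(t_k-t_{k-1})e_i$. Since $A_0=0$, summation yields
\[
\phi_{i,t_N}(x_N)\le\sum_{k=1}^N\frac k{A_N}\hat\phi_{i,k}(z_k)+ne_i+\frac{16L_iV_i}{N^2}.
\]
The vector with entries $v_i=\sum_k\frac k{A_N}(\hat\phi_{i,k}(z_k)-ne_i)$ is a convex combination of points of $\cA$. Passing from $t_N$ to a round of the next epoch costs at most another $ne_i$.
\end{proof}

\section{Main Results}

For $\alpha$ in the unit simplex and an integer $n\ge1$, define
\[
\rho_i(\alpha,n)=ne_i+L_i\,\frac{\min\{Kn,\ln(4/\alpha_i)\}}{(Kn)^2},
\qquad
\bar\rho_i(n)=ne_i+\frac{L_i}{(Kn)^2}.
\]
Logarithms of $1/\alpha_i$ are infinite when $\alpha_i=0$. The two theorems below show that these vectors are the optimal tradeoffs.

\begin{thm}\label{thm:upper}
On every instance, Algorithm~\ref{alg} satisfies, for all $i\in[m]$,
\begin{align}
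\phi_{i,t}(x^t)&\le16\,\rho_i(\alpha,n)&&(t>n),\label{eq:track}\\
\sum_{t=t_0+1}^{t_0+T}\max\{\phi_{i,t}(x^t),0\}&\le23\,T\bar\rho_i(n)+\frac{16L_i}{K^2n}\ln\frac{32}{\alpha_i}&&(t_0\ge n,\ T\ge1).\label{eq:cum}
\end{align}
In particular, $16\rho(\alpha,n)$ is a tracking guarantee and $24\bar\rho(n)$ is an average guarantee.
\end{thm}

\begin{proof}
By Assumption~\ref{as:levels} and Lemma~\ref{lem:epoch}, no epoch fails. By part a) of the lemma and induction, every epoch starts with $w\ge\alpha/2$ and $\sum_iw_i\le1$. Parts a) and b) then give
\begin{equation}\label{eq:V}
V_i\le\min\{N,\ln(4/\alpha_i)\},
\end{equation}
and part c) gives \eqref{eq:track}.

The decisions in \eqref{eq:cum} are produced by at most $T/n+2$ consecutive epochs. Each of them, with its final reset, multiplies $w_i$ by at least $\exp(V_i)/4$, while $w_i$ stays in $[\alpha_i/2,1]$. So the values $V_i$ of these epochs sum to at most
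\[
(T/n+2)\ln4+\ln(2/\alpha_i)=(T/n)\ln4+\ln(32/\alpha_i).
\]
Each decision is played at most $n$ times, and $16\ln4<23$. Part c) now gives \eqref{eq:cum}. For the average guarantee, take $\alpha_i=1/m$ and $t_0\ge16n\ln(32m)$.
\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ such that, for all $m$, $L$, $e$ and $K$:
\begin{itemize}
\item[i)] if $r$ is a tracking guarantee, then $\rho(\alpha,n)\le Cr$ for some $\alpha$ and $n$;
\item[ii)] if $r$ is an average guarantee, then $\bar\rho(n)\le Cr$ for some $n$.
\end{itemize}
\end{thm}

The proof rests on the following lemma, in which only one objective drifts.

\begin{lem}\label{lem:hard}
Fix $j\in[m]$ with $e_j>0$, a nonempty set $I\subseteq[m]$, and integers $n\ge1$ and $t_0\ge0$. Fix finitely many consecutive blocks of $4n$ rounds, the first starting in round $t_0+1$. Put
\[
N=Kn,\qquad\Lambda=\min\{N,\log_2(2|I|)\},\qquad c_0=10^{-8}.
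\]
There is a random instance with $g_{i,t}=0$ and $\phi_{i,t}\ge0$, and for each block a nonempty set $U\subseteq I$ determined by the draw of the instance, such that every algorithm satisfies
\begin{equation}\label{eq:hard}
\E\bigg[\frac{\phi_{j,t}(x^t)}{ne_j}+\frac{N^2}{\Lambda}\cdot\frac1{|U|}\sum_{i\in U}\frac{\phi_{i,t}(x^t)}{L_i}\bigg]\ge c_0
\end{equation}
whenever $t$ is the $s$-th round of that block and $n\le s\le3n$.
\end{lem}

The instance hides a path in a tree of depth about $\Lambda$. At each level of the path, about half of the remaining objectives drop out. Learning which half takes about $N/\Lambda$ iterations, and the levels can only be learned in order. The objectives that remain to the end are penalized at all the levels together.

\begin{proof}
Let $R=\min\{\lfloor\frac1{12}\log_2|I|\rfloor,N-1\}$, so that $\Lambda/13\le R+1\le N$. Keeping $\Lambda$ fixed, shrink $I$ to $m_0=2^{12R}$ elements. Set
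\[
q=m_0^2,\qquad\ell=2\Big\lceil\frac{8N}{R+1}\Big\rceil\le\frac{18N}{R+1},\qquad\gamma=\frac1{48(R+1)\ell^{3/2}}.
\]

\emph{Step 1: a family of sets.} Given sets $B_{k,c}\subseteq I$ for $k\in[R]$ and $c\in[q]$, and a word $v=(c_1,\dots,c_k)$ with $0\le k\le R$, let $S_v=I\cap B_{1,c_1}\cap\dots\cap B_{k,c_k}$. We can choose the sets so that
\begin{equation}\label{eq:sets}
S_\xi\ne\emptyset\quad\text{and}\quad|S_\xi\setminus B_{k,c}|\ge\tfrac14|S_\xi|\qquad(\xi\in[q]^R,\ k\in[R],\ c\ne\xi_k).
\end{equation}
This is trivial for $R=0$. Otherwise, put each element of $I$ in each set independently with probability $1/2$. By Hoeffding's inequality, each of the events
\[
|S_\xi|>1.2\cdot2^{-R}m_0,\qquad|S_\xi\setminus B_{k,c}|<0.3\cdot2^{-R}m_0
\]
has probability at most $\exp(-\frac2{25}2^{10R})\le\exp(-81R^2)$. There are at most $q^{3R}\le\exp(50R^2)$ such events, so some choice avoids them all. Fix it.

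\emph{Step 2: the instance.} Let $Q$ and $M$ be large integers, chosen below. For each block take $Q$ copies of the complete $q$-ary tree of depth $R$, and let $\mathcal V$ be the set of all their nodes. A node $v$ corresponds to a word and inherits its set $S_v$. For $i\in I$ and a leaf $\xi$, the \emph{exit} of $i$ from $\xi$ is the deepest node $v$ on the path from the root to $\xi$ with $i\in S_v$.

A point of $X$ is $x=(\mu,(\zeta_i)_{i\in I})$. Here $\mu$ is a probability vector on the set of all leaves, and
\[
\zeta_i\in\R^{\mathcal V\times[\ell]\times[M]},\qquad\zeta_i\ge0,\qquad\|\zeta_i\|_2\le1.
\]
Let $p_{i,v}$ be the total $\mu$-mass of the leaves from which $i$ exits at $v$. Then $p_i=(p_{i,v})_v$ is a probability vector that depends linearly on $\mu$. For $i\in I$ put
\[
\|x\|_i^2=\|p_i\|_2^2+\|\zeta_i\|_2^2,\qquad\omega_i(x)=\tfrac12\|x\|_i^2\in[0,1].
\]
Objectives outside $I$ receive the geometry of an arbitrary member of $I$.

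The hidden data are independent and uniformly distributed:
\begin{itemize}
\item an index $\pi(v,s)\in[M]$ for every node $v$ and every $s\in[\ell]$;
\item a \emph{marked leaf} in every tree;
\item an \emph{active tree} among the $Q$ trees of every block.
\end{itemize}
Call the pair $(i,v)$ \emph{forbidden} if $v$ has a child $v'$ that lies on the path to the marked leaf and satisfies $i\in S_{v'}$. Let $\bar\zeta_{i,v,s}=\zeta_i(v,s,\pi(v,s))$, except that $\bar\zeta_{i,v,\ell}=0$ if $(i,v)$ is forbidden. Define $a_{i,v}\in\R^\ell$ and $h:\R^\ell\to\R$ by
\begin{gather*}
a_{i,v,s}=\frac{p_{i,v}}{\sqrt\ell}-\bar\zeta_{i,v,s}-(\ell+s)\gamma,\\
h(a)=\max\Big\{\langle\lambda,a\rangle-\tfrac12\|\lambda\|_2^2:\ \lambda\ge0,\ \sum_s\lambda_s\le\tfrac\gamma2\Big\}.
\end{gather*}
Let $f_i=\frac{L_i}2\sum_vh(a_{i,v})$ for $i\in I$, and $f_i=0$ otherwise. We set $\phi_{i,t}=f_{i,t}=f_i$, with one exception. In the $s$-th round of a block with active tree $\cT$,
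\[
\phi_{j,t}=f_{j,t}=f_j+e_j\min\{s,4n-s\}\,(1-\mu(\cT)),
\]
where $\mu(\cT)$ is the mass of the leaves of $\cT$.

The function $h$ is convex and nonnegative, and it vanishes where $a\le0$. Its gradient is the maximizing $\lambda$. This is the Euclidean projection of $a$ on a convex set, so it is $1$-Lipschitz in $a$. Moreover,
\[
\sum_v\|a_{i,v}(x)-a_{i,v}(x')\|_2^2\le2\|x-x'\|_i^2.
\]
This proves Assumption~\ref{as:structure}, and Assumption~\ref{as:drift} is immediate.

For Assumption~\ref{as:levels}, let $\mu$ be the unit mass at the marked leaf of the active tree, or of any tree outside the blocks. If $v$ is the exit of $i$ from this leaf, then $(i,v)$ is not forbidden. Put $\zeta_i(v,s,\pi(v,s))=1/\sqrt\ell$ for all $s$, and set the other entries of $\zeta_i$ to zero. All objectives vanish at this point.

\emph{Step 3: what a query reveals.} For $0\le P\le\ell$, define $h_P$ like $h$, with the further constraints $\lambda_s=0$ for $s>P$. The functions $h$ and $h_P$ have the same maximizer at $a_{i,v}$, hence the same value and gradient, in each of the following cases:
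\begin{equation}\label{eq:cases}
P=\ell;\qquad p_{i,v}\le\ell^{3/2}\gamma;\qquad P\ge1\text{ and }\bar\zeta_{i,v,P}\le\gamma/2.
\end{equation}
In the second case $a_{i,v}\le0$ and the maximizer is zero. In the third, write the maximizer for $h$ as $\lambda_s=\max\{a_{i,v,s}-\tau,0\}$ with $\tau\ge0$. From $\lambda_P\le\gamma/2$ we get, for $s>P$,
\[
a_{i,v,s}\le a_{i,v,P}+\bar\zeta_{i,v,P}-\gamma\le a_{i,v,P}-\gamma/2\le\tau,
\]
so $\lambda_s=0$.

Fix the random seed of the algorithm. Treat each decision $x^t$ as an extra iteration, in which all objectives are queried at $x^t$ and the answers are ignored. A block then has
\[
4n(K+1)\le8N\le(R+1)\ell/2
\]
iterations. We consider the finitely many iterations up to the end of the last block.

We define a \emph{truncated run} of the algorithm. Every node $v$ has a counter $P_v$, initially zero. An iteration \emph{touches} $v$ if $p_{i,v}>\ell^{3/2}\gamma$ at the query point of some objective $i\in I$. Since each $p_i$ is a probability vector, an iteration touches at most $J=48(R+1)m_0$ nodes. The counter of every touched node is raised by one, unless it already equals $\ell$. The queries are then answered with $h_{P_v}$ in place of $h$ at each node $v$.

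Call the raise of $P_v$ to the value $s$ \emph{lucky} if $\zeta_i(v,s,\pi(v,s))>\gamma/2$ at the query point of some objective $i\in I$. No earlier answer of the truncated run depends on $\pi(v,s)$, and at most $4/\gamma^2$ entries of each $\zeta_i$ exceed $\gamma/2$. So, given the past, a raise is lucky with probability at most $4m_0/(\gamma^2M)$. Choose $M$ so large that, with probability at least $0.9$, no raise is lucky. On this event one of the cases \eqref{eq:cases} always applies. By induction, the truncated run then coincides with the true run.

\emph{Step 4: the marked leaf is not reached.} This step concerns the truncated run. Fix a block. The run before the block does not depend on which of its $Q$ trees is active. Choose $Q$ so large that, with probability at least $0.9$, the active tree $\cT$ is untouched when the block starts. This event does not depend on the marked leaf $\xi$ of $\cT$. Condition on all the hidden data except $\xi$, and suppose that the event holds. Then $\xi$ is still uniform on $[q]^R$. Let $v_0,\dots,v_R=\xi$ be its path.

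For $k\in[R]$, consider the modified truncated run in which no pair $(i,v)$ is forbidden when $v\in\cT$ has depth at least $k-1$. This run depends on $\xi$ only through $\xi_1,\dots,\xi_{k-1}$. During the block it makes at most $J(R+1)\ell/2$ raises, so at most $J(R+1)$ counters in $\cT$ reach $\ell/2$. Let $G_k$ be the event that one of these counters belongs to $v_k$ or to a descendant of $v_k$. Since $\xi_k$ is independent of the modified run, $\Pr(G_k)\le J(R+1)/q$. Thus
\[
\Pr(G_1\cup\dots\cup G_R)\le48R(R+1)^2\,2^{-12R}\le0.1.
\]

Suppose that no $G_k$ occurs. Forbidding a pair affects only the coordinate $s=\ell$. Hence the truncated run and its $k$-th modification have the same queries and counters up to and including the first iteration in which one of $P_{v_{k-1}},\dots,P_{v_R}$ reaches $\ell$. If this happens within the block, then that counter is $P_{v_{k-1}}$, and $P_{v_k}$ is still below $\ell/2$. So $P_{v_k}$ needs more than $\ell/2$ further iterations to reach $\ell$.

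The counter $P_{v_0}$ needs at least $\ell$ iterations. Therefore $P_\xi$ needs at least $\ell+R\ell/2$, which is more than the block contains. Altogether, with probability at least $0.7$, no raise is lucky and $P_\xi<\ell$ throughout the block.

\emph{Step 5: the regret.} Put $U=S_\xi$. Suppose that the last event holds, and consider a decision $x^t$ in the $s$-th round of the block, where $n\le s\le3n$. If $\mu(\cT)\le1/2$ at $x^t$, then $\phi_{j,t}(x^t)\ge ne_j/2$. Suppose instead that $\mu(\cT)>1/2$. We claim that
\begin{equation}\label{eq:node}
h(a_{i,v_k})\ge\frac\gamma2\Big(\frac{p_{i,v_k}}{\sqrt\ell}-3\ell\gamma\Big)\qquad(i\in U,\ 0\le k\le R).
\end{equation}
If $\bar\zeta_{i,v_k,P}\le\gamma/2$ for some $P\in[\ell]$, this follows by taking $\lambda_P=\gamma/2$ and all other $\lambda_s=0$. For $k<R$ the pair $(i,v_k)$ is forbidden, so $P=\ell$ works. For $k=R$, if $x^t$ touches $\xi$, then $P_\xi$ is raised and the raise is not lucky, so $P=P_\xi$ works. If $x^t$ does not touch $\xi$, the right side of \eqref{eq:node} is negative.

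Let $\xi'\ne\xi$ be a leaf of $\cT$ that first differs from $\xi$ in position $k$. Every $i\in U\setminus B_{k,\xi'_k}$ exits from $\xi'$ at $v_{k-1}$. By \eqref{eq:sets}, these objectives form at least a quarter of $U$. From $\xi$ itself, every $i\in U$ exits at $v_R$. Hence
\[
\frac1{|U|}\sum_{i\in U}\sum_{k=0}^Rp_{i,v_k}\ge\frac{\mu(\cT)}4>\frac18.
\]
Summing \eqref{eq:node} and using $3(R+1)\ell\gamma=1/(16\sqrt\ell)$, we get
\[
\frac1{|U|}\sum_{i\in U}\frac{\phi_{i,t}(x^t)}{L_i}\ge\frac\gamma{64\sqrt\ell}=\frac1{3072(R+1)\ell^2}\ge\frac{R+1}{10^6N^2}\ge\frac{\Lambda}{13\cdot10^6N^2}.
\]
So the nonnegative quantity inside \eqref{eq:hard} is at least $1/(13\cdot10^6)$ with probability at least $0.7$.
\end{proof}

We now deduce the converse.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $e=0$, take any $\alpha$ and a large $n$. So let $e\ne0$.

Any guarantee of either kind satisfies $r\ge e/2$. To see this, take $X=[0,1]$ with the Euclidean geometry. Let $\phi_{i,t}(x)$ be $e_ix$ or $e_i(1-x)$, by an independent fair coin in each round, and let the other objectives vanish. Since $x^t$ is chosen first, its expected regret is $e_i/2$.

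Let $j$ maximize $e_j/r_j$, and put $n=\lceil4r_j/(c_0e_j)\rceil$ and $N=Kn$. Then $n\le8r_j/(c_0e_j)$, so
\begin{equation}\label{eq:n}
\frac{r_j}{ne_j}\le\frac{c_0}4,\qquad ne_i\le\frac{8r_i}{c_0}\quad(i\in[m]).
\end{equation}

i) Number the objectives so that $r_k/L_k$ is nondecreasing. Apply Lemma~\ref{lem:hard} with $I=[k]$ and one block after $t_0$. The guarantee holds for each draw of the instance, and the draw determines $U$. So the left side of \eqref{eq:hard} is at most $c_0/4+N^2r_k/(\Lambda L_k)$. In particular,
\begin{equation}\label{eq:rank}
L_k\,\frac{\min\{N,\log_2(2k)\}}{N^2}\le\frac{4r_k}{c_0}\qquad(k\in[m]).
\end{equation}
Choose the priorities by rank:
\begin{equation}\label{eq:alpha}
\alpha_k=\frac1{k(k+1)}\quad(k<m),\qquad\alpha_m=\frac1m.
\end{equation}
They sum to one, and $\ln(4/\alpha_k)\le\ln(8k^2)\le3\log_2(2k)$. By \eqref{eq:n} and \eqref{eq:rank}, $\rho(\alpha,n)\le20r/c_0$.

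ii) Apply the lemma with $I=\{i\}$ and enough blocks after $t_0$ to cover $T\ge t_0$ rounds. Now $U=\{i\}$ and $\Lambda=1$ in every block. Inequality \eqref{eq:hard} holds in at least half of the rounds, and all regrets are nonnegative. Hence
\[
\frac{r_j}{ne_j}+\frac{N^2r_i}{L_i}\ge\frac{c_0}2.
\]
With \eqref{eq:n}, this gives $L_i/N^2\le4r_i/c_0$ and $\bar\rho(n)\le12r/c_0$.
\end{proof}

Thus the objectives compete in two ways. They share one time scale $n$, which fast-drifting objectives want short and strongly curved objectives want long. For average regret this is the only tradeoff. In the worst round they also compete for priority, and by \eqref{eq:alpha} only the ranking of the priorities matters, up to constants.

The second kind of competition comes from the difference between the geometries. If all the seminorms coincide, as in \cite{SM}, then $V_i$ does not depend on $i$, and Lemma~\ref{lem:epoch} gives $V_i\le\ln2$. So $16\bar\rho(n)$ is then a tracking guarantee too. This is optimal, because the instances used for part ii) have a single Euclidean geometry.

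The next corollary gives the number of iterations per update that a regret vector requires. From here on, $C$ denotes absolute constants.

\begin{cor}\label{cor:budget}
Let $e\ne0$. Number the objectives so that $\kappa_k=L_k/r_k$ is nonincreasing, and put
\[
K^*(r)=\max_j\frac{e_j}{r_j}\cdot\max_k\min\Big\{\kappa_k,\sqrt{\kappa_k\log_2(2k)}\Big\}.
\]
If $r\ge e$ and $K\ge K^*(r)$, then $Cr$ is a tracking guarantee. If $r$ is a tracking guarantee, then $r\ge e/2$ and $K\ge K^*(r)/C$. The same holds for average guarantees, with $\sqrt{\kappa_k}$ in place of the minimum.
\end{cor}

\begin{proof}
For sufficiency take $n=\lceil\min_jr_j/e_j\rceil$ and the priorities \eqref{eq:alpha}. Then $ne\le2r$, and $Kn\ge\min\{\kappa_k,\sqrt{\kappa_k\log_2(2k)}\}$ for all $k$. So $\rho(\alpha,n)\le5r$, and Theorem~\ref{thm:upper} applies.

For necessity take $n$ as in the proof of Theorem~\ref{thm:lower}. By \eqref{eq:rank}, $Kn$ is at least $c_0/4$ times the same minimum. By \eqref{eq:n}, $n\le(8/c_0)\min_jr_j/e_j$. For average guarantees, argue in the same way with $\bar\rho(n)$ and part ii).
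\end{proof}

For example, let all the objectives have the same curvature $L_0$ and drift $e_0>0$. Some priority is at most $1/m$, so minimizing over $n$ shows that the best common tracking guarantee is of order
\[
e_0+\min\big\{(L_0\log2m)^{1/3}(e_0/K)^{2/3},\ (L_0e_0/K)^{1/2}\big\}.
\]

We turn to objectives that do not change. Call $\varepsilon\in(0,\infty)^m$ \emph{reachable in $N$ iterations} if some algorithm, on every such instance, outputs after $N$ iterations a point $x\in X$ with $\E\,\phi_i(x)\le\varepsilon_i$ for all $i$.

\begin{cor}[Kraft inequality]\label{cor:kraft}
Consider the condition
\begin{equation}\label{eq:kraft}
\sum_{i:\ \varepsilon_i<L_i/N}\exp\Big(-\frac{N^2\varepsilon_i}{L_i}\Big)\le\frac12.
\end{equation}
If $\varepsilon$ satisfies \eqref{eq:kraft}, then $16\varepsilon$ is reachable in $N$ iterations. If $\varepsilon$ is reachable in $N$ iterations, then $C\varepsilon$ satisfies \eqref{eq:kraft}. When all $L_i=1$, the optimal common accuracy is $\Theta(\min\{N,\log2m\}/N^2)$.
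\end{cor}

\begin{proof}
Under \eqref{eq:kraft} there are priorities with $\alpha_i\ge2\exp(-N^2\varepsilon_i/L_i)$ whenever $\varepsilon_i<L_i/N$. Run one epoch with $e=0$. By Lemma~\ref{lem:epoch}, $V_i\le\min\{N,\ln(2/\alpha_i)\}\le N^2\varepsilon_i/L_i$, and so $\phi_i(x_N)\le16\varepsilon_i$.

Conversely, number the objectives so that $\varepsilon_k/L_k$ is nondecreasing. Use the proof of Lemma~\ref{lem:hard} with $I=[k]$, $K=N$, $n=1$, $t_0=0$, one block and $Q=1$, and omit the drifting term. The only tree is untouched at the start, and $\mu(\cT)=1$ on all of $X$. Step 5, applied to the output $x^2$, gives
\[
\varepsilon_k/L_k\ge c_0\min\{N,\log_2(2k)\}/N^2.
\]
Take $C=3/c_0$. If $C\varepsilon_k<L_k/N$, the minimum equals $\log_2(2k)$, and $N^2C\varepsilon_k/L_k\ge\ln(8k^2)$. Since $\sum_k1/(8k^2)<1/2$, the vector $C\varepsilon$ satisfies \eqref{eq:kraft}. The last claim follows from the case $k=m$ and from one epoch with uniform priorities.
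\end{proof}

Finally, attainable levels need not be known. The method can search for the Pareto front while tracking it.

\begin{cor}\label{cor:front}
Drop Assumption~\ref{as:levels}, and write $\rho=\rho(\alpha,n)$. Let $\psi:\R^m\to\R$ be convex and nondecreasing in each coordinate, with $\psi(v+s\rho)=\psi(v)+s$ for all $v$ and all real $s$. Let $\psi_t^*=\min_{x\in X}\psi(F_t(x))$. Run Algorithm~\ref{alg} with $\cA=\{v:\psi(v)\le\theta\}$, starting from any $\theta=\theta_1$. Raise $\theta$ by $2$ after each failed epoch, and lower it by $2$ after each other epoch. Then
\[
\psi(F_t(x^t)-60\rho)\le\psi_t^*\qquad\text{for all }t>n(|\theta_1-\psi_1^*|+20).
\]
\end{cor}

Every weighted sum with nonnegative weights, not all zero, is such a $\psi$ after normalization. So is $\psi(v)=\max_i(v_i-b_i)/\rho_i$, for any reference point $b$; this is the scalarization of Pascoletti and Serafini \cite{PS}. For it, the corollary says that $F_t(x^t)\le b+\psi_t^*\rho+60\rho$. Here $b+\psi_t^*\rho$ is the lowest attainable vector of levels on the line through $b$ in the direction $\rho$.

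\begin{proof}
Since $ne\le\rho$, both $\psi(F_t(x))$ and $\psi_t^*$ change by at most $1$ over $n$ rounds. Let $\theta_s$ be the level in epoch $s$, let $\beta_s$ be the value of $\psi_t^*$ in its first round, and let $\Delta_s=\theta_s-\beta_s$.

If epoch $s$ fails, then $\Delta_s<0$ by Lemma~\ref{lem:epoch}, so
\[
\Delta_s+1\le\Delta_{s+1}<3.
\]
Failed epochs leave $w$ unchanged, so \eqref{eq:V} holds in all other epochs. If epoch $s$ does not fail, its output therefore satisfies $\psi(F_t(x_N))\le\theta_s+16$ throughout epoch $s+1$. Then $\beta_{s+1}\le\theta_s+16$, so
\[
-18\le\Delta_{s+1}\le\Delta_s-1.
\]
It follows that $\Delta_s$ enters $[-18,3]$ after at most $|\Delta_1|$ epochs and stays there. From then on, at most $18$ consecutive epochs fail.

So for $t$ as in the statement, $x^t$ was produced by an epoch $s$ with $\Delta_s\le3$, and $t$ lies in one of the epochs $s+1,\dots,s+19$. Hence
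\[
\psi(F_t(x^t))\le\theta_s+16+18\le\beta_s+37\le\psi_t^*+57.\qedhere
\]
\end{proof}

\section{Conclusions}

We have characterized, up to an absolute constant, the regret vectors that can be guaranteed for slowly changing smooth convex objectives, and the number of iterations per update that they require. A time scale and a ranking of the objectives suffice to reach every optimal tradeoff.

The characterization concerns gradient iterations in unrestricted dimension. Each iteration of our method solves two convex programs that involve all the $g_{i,t}$, and it remains open whether the same bounds can be obtained with much cheaper steps. The lower bound counts parallel iterations, so it does not decide whether the logarithm is needed when the objectives may be queried one after another and only the number of queries to each is limited.

\end{document}
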